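\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ps}{p_{\rm SNIC}}

\title{A short analysis of the extrema of the excitability threshold in a neuro-glial mass model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the neuro-glial mass model of Garnier, Vidal and Benali, the excitability threshold is a saddle-node bifurcation value that depends on a glutamate feedback. Assuming that the saddle-node exists and is non-degenerate over the range of the feedback, these authors studied the extrema of the threshold with a Lagrangian and a bordered Hessian. We give a shorter proof of their result under the same assumption. It rests on the fact that the slope of the threshold is a function of the position of the saddle-node alone. If the ratio of the glutamate gains is at least an explicit value, there is no local extremum. Below this value, extrema solve one of two equations. When both equations have a solution, there are exactly two extrema, a minimum followed by a maximum at an explicit distance. When only the second has a solution, it is unique and is a maximum provided the pyramidal populations fire below half their maximal rate at the saddle-node. An example shows that non-degeneracy alone does not suffice in this last case. \\

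\noindent {\bf Keywords:} Neural mass model, Saddle-node bifurcation, Excitability threshold, Glial feedback, Envelope theorem \\

\noindent {\bf AMS classification:} 34C23, 34C60, 92C20.
\end{abstract}

\section{Introduction}

Astrocytes remove glutamate and GABA from the extracellular space, and a failure of this uptake changes the excitability of nearby neurons. For glutamate the direction of the change is not obvious, because it excites both the pyramidal cells and the interneurons that inhibit them.

Neural mass models turn this question into one about bifurcations. The Jansen--Rit model \cite{JR} has been analyzed from this viewpoint in \cite{GF,TF}, and a version with two excitatory feedback loops in \cite{GVHB}. Garnier, Vidal and Benali \cite{GVB} coupled the latter to a glial compartment. In their model, spiking begins when the input crosses the value $\ps$ of a saddle-node on invariant circle (SNIC) bifurcation. Their main result \cite[Proposition 4.1]{GVB} concerns $\ps$ as a function of the glutamate feedback $v_1$. It assumes that the bifurcation exists, with a non-degenerate saddle-node, over the whole range of $v_1$, and it compares the ratio $\mu$ of two glutamate gains with an explicit constant $\mu_c$. For $\mu\geqslant\mu_c$ there is no local extremum. For $\mu<\mu_c$ there may be a minimum at a point $v_1^*$ and a maximum at a point $v_1^{**}$, each defined by an implicit equation, and $v_1^*<v_1^{**}$ when both exist. The proof in \cite{GVB} sets up a constrained optimization problem, solves a quadratic equation and evaluates a $3\times3$ bordered Hessian. We know of no proof by another method.

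In this article, we prove this result by reading off signs in three identities. The first step is the classical envelope formula (see \cite{MS}), whose use for saddle-node values is standard, for instance in power systems \cite{GDA}. It gives the same first-order condition as in \cite{GVB}. Our observation is that the saddle-node equation then eliminates $v_1$ from the slope of $\ps$, which becomes a function of the position of the saddle-node only. This gives the second derivative at once. It also leads to the fact that the minimum and the maximum occur at the same position, which yields their order and their distance. In \cite{GVB} the two points are only compared with the position held fixed.

One could read more into the statement of \cite{GVB}, namely that $v_1^{**}$ is unique and is a maximum even when $v_1^*$ does not exist. We prove this when both pyramidal populations fire below half their maximal rate at the saddle-node, and we show that it does not follow from the saddle-node conditions used in \cite{GVB}.

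Section 2 recalls the model and the hypothesis, and Section 3 deals with the GABA feedback. Section 4 contains the proof of the main result, followed by consequences and examples on which the proof does not depend.

\section{Neuro-glial mass model: singular points and excitability threshold}

\subsection{Neural mass model with glial feedback}

As in \cite[Sections 3 and 4]{GVB}, the glial compartment enters through two parameters, the glutamate feedback $v_1\in[0,m]$ and the GABA feedback $v_2$. We write
\[
 m=m_{\rm Glui},\qquad \mu=\frac{m_{\rm Glup}}{m_{\rm Glui}},\qquad \mu_c=\frac{B\,e_0\,r\,C_4}{2\,b},\qquad S(u)=\frac{2\,e_0}{1+e^{r(v_0-u)}},
\]
where $m_{\rm Glup}$ and $m_{\rm Glui}$ are the maximal glutamate gains on pyramidal cells and on interneurons. All model constants are positive. For a constant input $p$, the neural compartment is
\begin{align*}
 \ddot y_0 &= A\,a\,S(y_1-y_2+\mu v_1-v_2)-2a\,\dot y_0-a^2y_0,\\
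 \ddot y_1 &= A\,a\,\bigl[C_2\,S(C_1y_0)+G\,S(y_1-y_2+\mu v_1-v_2)+p\bigr]-2a\,\dot y_1-a^2y_1,\\
 \ddot y_2 &= B\,b\,C_4\,S(C_3y_0+v_1)-2b\,\dot y_2-b^2y_2.
\end{align*}
At a singular point, $0<y_0<Y:=2Ae_0/a$. Put $s=C_3y_0$. Eliminating $y_1$ and $y_2$ shows that the singular points form the curve
\begin{equation}\label{curve}
 \frac Aa\,p=v_2+F(s,v_1),\qquad F(s,v_1)=\frac{B\,C_4}{b}\,S(s+v_1)-E(s)-\mu v_1,
\end{equation}
where $E(C_3y_0)=Gy_0+\frac Aa C_2S(C_1y_0)-S^{-1}(ay_0/A)$. We denote the derivatives of the first two terms by
\begin{equation}\label{hk}
 h(u)=\frac{B\,C_4}{b}\,S'(u)=\frac{\mu_c}{\cosh^2\frac{r(u-v_0)}2},\qquad
 k(s)=E'(s)=\frac1{C_3}\Bigl[G+\frac AaC_1C_2S'(C_1y_0)-\frac{Y}{r\,y_0(Y-y_0)}\Bigr].
\end{equation}
Thus $\partial_sF=h(s+v_1)-k(s)$. Note that $0<h\leqslant\mu_c$, that $h'(u)$ has the sign of $v_0-u$, and that $k(s)\to-\infty$ as $s\to0$. In particular $\partial_sF>0$ for small $s$, uniformly in $v_1$.

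\subsection{Excitability threshold}

The SNIC bifurcation of \cite{GVB} takes place at the saddle-node ${\rm SN}_1$ that ends the lower branch of the curve \eqref{curve}. Its existence and non-degeneracy give the only hypothesis we need:
\begin{itemize}
 \item[(H)] for each $v_1\in[0,m]$, the function $s\mapsto\partial_sF(s,v_1)$ vanishes somewhere, and its smallest zero $x(v_1)$ is simple.
\end{itemize}
The threshold is then
\begin{equation}\label{thr}
 \ps=\frac aA\bigl(v_2+P(v_1)\bigr),\qquad P(v_1)=F(x(v_1),v_1).
\end{equation}
The invariant circle plays no part in the proof of \cite{GVB} or in ours, and we use the name $\ps$ for \eqref{thr} whenever (H) holds. With $x=x(v_1)$ and $u=u(v_1):=x(v_1)+v_1$, hypothesis (H) reads
\begin{equation}\label{fold}
 k(s)<h(s+v_1)\ \text{ for } 0<s<x,\qquad k(x)=h(u),\qquad k'(x)>h'(u).
\end{equation}
By the implicit function theorem the simple zero moves smoothly with $v_1$. It remains the smallest zero, by compactness and the uniform positivity of $\partial_sF$ near $s=0$. Hence $x$, $u$ and $P$ are smooth, and \eqref{fold} holds, on a neighborhood of $[0,m]$. Local extrema are points of $[0,m]$ and are understood in the two-sided sense, so they are critical points of $P$, as in \cite{GVB}.

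\section{GABA feedback}

For completeness we recall \cite[Proposition 3.1]{GVB}, with the same argument.

\begin{proposition}
Under {\rm (H)}, $\ps$ is an affine function of $v_2$ with slope $a/A>0$.
\end{proposition}
\begin{proof}
Neither $F$ nor $x(v_1)$ involves $v_2$, so this follows from \eqref{thr}.
\end{proof}

\section{Glutamate feedback}

We now fix $v_2$. For $0<\mu<\mu_c$, the equation $h(u)=\mu$ has the two solutions
\[
 u_\pm=v_0\pm\frac2r\operatorname{arcosh}\sqrt{\mu_c/\mu}.
\]
In our notation, the points $v_1^*$ and $v_1^{**}$ of \cite{GVB} are defined by $C_3y_0+v_1=u_-$ and $C_3y_0+v_1=u_+$ at the saddle-node.

\begin{proposition}\label{main}
Assume {\rm (H)}.
\begin{enumerate}
 \item If $\mu\geqslant\mu_c$, then $\ps(v_1)$ is strictly decreasing and has no local extremum.
 \item If $0<\mu<\mu_c$, every local extremum of $\ps(v_1)$ solves $u(v_1)=u_-$ or $u(v_1)=u_+$.
 \begin{enumerate}
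  \item The first equation has at most one solution $v_1^*$ in $[0,m]$, and it is a strict local minimum.
  \item If $v_1^*$ exists, the second equation has at most one solution $v_1^{**}$ in $[0,m]$. It is a strict local maximum, and $v_1^{**}-v_1^*=u_+-u_->0$.
 \end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\partial_sF=0$ at the saddle-node, $P'=\partial_{v_1}F=h(u)-\mu$. Using the relation $k(x)=h(u)$ and its derivative, we obtain
\begin{equation}\label{key}
 P'=h(u)-\mu=k(x)-\mu,\qquad P''=k'(x)\,x',\qquad x'=\frac{h'(u)}{k'(x)-h'(u)}.
\end{equation}
By \eqref{fold} the denominator is positive, so $x'$ has the sign of $v_0-u$.

\smallskip
1. Here $P'\leqslant0$. Equality requires $u=v_0$, where $x'=0$ and $u'=1$. So the zeros of $P'$ are isolated and $P$ is strictly decreasing.

\smallskip
2. By \eqref{key}, the critical points of $P$ are the solutions of $u=u_\pm$, and also the solutions of $k(x)=\mu$.

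(a) Let $u(v)=u_-$. Then $x'>0$ and $k'(x)>h'(u_-)>0$ at $v$, so $P''(v)>0$. For $s<x(v)$, \eqref{fold} gives $k(s)<h(s+v)<h(u_-)=\mu$. Hence $x(v)$ is the smallest root $x^*$ of $k=\mu$, and $v=u_--x^*$ is unique.

(b) Let $u(w)=u_+$. Then $k(x(w))=\mu$, so $x(w)\geqslant x^*$. Suppose that $x(w)>x^*$. By \eqref{fold}, $h(x^*+w)>k(x^*)=\mu$, so $w>u_--x^*=v_1^*$. The first point of $(v_1^*,w]$ at which $x$ reaches the value $x(w)$ is then a critical point with $x'\geqslant0$. It therefore solves $u=u_-$, contradicting (a). Thus $x(w)=x^*$, which gives
\[
 w=u_+-x^*=v_1^*+u_+-u_-\qquad\text{and}\qquad P''(w)=k'(x^*)\,x'(w)<0. \qedhere
\]
\end{proof}

The identities \eqref{key} also describe a solution of $u=u_+$ when $v_1^*$ does not exist: there $P''$ has the sign of $-k'(x)$. This sign is known when the two pyramidal firing rates $ay_0/A$ and $S(C_1y_0)$ are below half of their maximum $2e_0$.

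\begin{corollary}\label{lone}
Assume {\rm (H)}, $0<\mu<\mu_c$, and that $y_0<\min(Y/2,\,v_0/C_1)$ at the saddle-node for all $v_1\in[0,m]$. Then, whether or not $v_1^*$ exists, $u(v_1)=u_+$ has at most one solution in $[0,m]$, and it is a strict local maximum.
\end{corollary}
\begin{proof}
By \eqref{hk}, $k'>0$ in this range of $y_0$. So $k(x)=\mu$ determines $x$, and hence $v_1=u_+-x$. At that point $P''=k'(x)\,x'<0$.
\end{proof}

\begin{remark}
The statement in \cite{GVB} concerns $\ps$, but its proof evaluates $v_1^{**}$ at the other saddle-node ${\rm SN}_2$. This variant also follows from \eqref{key}, which holds along any non-degenerate saddle-node. At ${\rm SN}_2$ we have $k'(x)<h'(u)$. If $u=u_+$, then $k'(x)<h'(u)<0$ and $x'>0$, so the bifurcation value $p_{{\rm SN}_2}$ has a strict local maximum.
\end{remark}

Next we recover the three shapes of the threshold that \cite{GVB} associates with reduced activity, transient hyperexcitability and permanent hyperexcitability.

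\begin{corollary}\label{three}
Assume {\rm (H)} and $u<v_0$ on $[0,m]$. Then $\ps$ is strictly convex in $v_1$. The numbers $J_1=h(u(0))$ and $J_2=h(u(m))$ do not depend on $\mu$ or $v_2$, and $J_1<J_2$. On $[0,m]$, the threshold increases if $\mu\leqslant J_1$, decreases and then increases if $J_1<\mu<J_2$, and decreases if $\mu\geqslant J_2$.
\end{corollary}
\begin{proof}
We have $k'(x)>h'(u)>0$ and $x'>0$, so $P''>0$. Thus $P'$ increases strictly from $J_1-\mu$ to $J_2-\mu$. The conditions \eqref{fold} that determine $u$ involve neither $\mu$ nor $v_2$.
\end{proof}

\begin{remark}\label{I12}
In \cite[Corollary 4.1]{GVB} the criterion is written with $I_1=h(x^*)$ and $I_2=h(x^*+m)$, where $v_1^*=u_--x^*$. The proof there uses that $h$ increases on $[x^*,x^*+m]$, which means $x^*+m\leqslant v_0$. Under this condition the criterion is immediate:
\[
 0\leqslant v_1^*\leqslant m\iff x^*\leqslant u_-\leqslant x^*+m\iff I_1\leqslant\mu\leqslant I_2.
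\]
\end{remark}

We illustrate these results with three sets of parameters. In each case we verify (H), but not the presence of an invariant circle.

\paragraph{a) The reference parameters.}
The values used in \cite{GVB} are $A=3.25$, $B=22$, $a=100$, $b=50$, $e_0=2.5$, $v_0=6$, $r=0.56$, $G=40$, $C_1=135$, $C_2=108$, $C_3=C_4=33.75$ and $m=1$. Write the bracket in \eqref{hk} as $G+T-D$, and let $s\leqslant5/4$, that is $C_1y_0\leqslant5$. In this range $D$ is decreasing, $D\geqslant4/(rY)>G$, and
\[
 \frac{dT}{ds}=4r\tanh\Bigl(\frac{r(v_0-C_1y_0)}2\Bigr)\,T\geqslant4r\tanh(0.28)\,T>rT.
\]
Hence $k'>rk$. Since $|h'|<rh$, every zero of $\partial_sF$ in $(0,5/4]$ is simple. There is such a zero for each $v_1\in[0,1]$, because $k(5/4)>8.4$ while $h(5/4+v_1)\leqslant h(9/4)<4.1$. So (H) holds with $x<5/4$ and $u<9/4$, and both corollaries apply. Numerically, $J_1\approx1.83$ and $J_2\approx3.16$, in agreement with the three responses simulated in \cite{GVB} for $\mu=1.7$, $2.43$ and $3.2$.

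\paragraph{b) Both extrema occur.}
Keep these values, except that $B=17$ and $m=12$. The function $k$ is unchanged and $h\leqslant\mu_c<8.1<k(5/4)$, so (H) holds again with $x<5/4$. If $h(5/4)<\mu<\mu_c$, then
\[
 u(0)<5/4<u_-<u_+<12<u(m),
\]
and both $v_1^*$ and $v_1^{**}$ exist. Here $I_2<\mu$, so the condition $x^*+m\leqslant v_0$ cannot simply be omitted in Remark \ref{I12}.

\paragraph{c) A maximum followed by a minimum, in the absence of $v_1^*$.}
This example is far from the physiological range. It shows that Corollary \ref{lone} fails under (H) alone, even if the curve of singular points is S-shaped. Take $A=a$, $B=b$, $r=1$, $e_0=1/2$, $v_0=G=10$, $C_1=40$, $C_2=2/5$, $C_3=100$, $m=25$ and $\mu=0.0595$. With $\sigma(t)=1/(1+e^{-t})$ and $y=y_0\in(0,1)$, we have $C_3\,\partial_sF=H-K$, where
\[
 H(y,v_1)=100\,C_4\,\sigma'(100y+v_1-10),\qquad K(y)=10+16\,\sigma'(40y-10)-\frac1{y(1-y)}.
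\]
Note that $6<K(1/2)<7$, $K(2/5)<5.9$ and $K(1/4)=26/3$. Choose $C_4$ so that $H(1/2,0)=K(1/2)$. From $\sigma''(t)=-\tanh(t/2)\,\sigma'(t)$ and $\frac14e^{-|t|}\leqslant\sigma'(t)\leqslant\min(\frac14,e^{-|t|})$, we obtain for every $v_1\in[0,25]$:
\begin{itemize}
 \item on $(0,1/10]$, $K<0<H$;
 \item on $[1/10,1/4]$, $\partial_yH\leqslant0<K'$;
 \item on $[1/4,3/4]$, $K>4$, $|K'|<175$ and $\partial_yH\leqslant-90H$, so that $\partial_y(H-K)<0$ wherever $H=K$;
 \item on $[3/4,1)$, $H<28e^{-25}$, $|\partial_yH|\leqslant100H$ and $K'<-14$, so that $\partial_y(H-K)>0$.
\end{itemize}
Moreover $H-K$ is negative at $y=3/4$ and tends to $+\infty$ as $y\to1$. It therefore has exactly two zeros, both simple, one in $(1/10,3/4)$ and one in $(3/4,1)$. Thus the curve is S-shaped and (H) holds.

The smaller zero $y(v_1)$ satisfies $y(0)=1/2$. It also satisfies $y(25)<1/4$, because $H(1/4,25)=K(1/2)<K(1/4)$. As it passes through $1/2$, $2/5$ and $1/4$, the slope $P'=(K(y)-5.95)/100$ is successively positive, negative and positive. Hence $\ps$ has a local maximum followed by a local minimum. Both solve $u=u_+$, since $u>v_0$ throughout.

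\section{Conclusion and Discussion}

Under the existence and non-degeneracy of the lower saddle-node, the result of \cite{GVB} on the extrema of the excitability threshold follows from the identity $P'=k(x)-\mu$ and the bell shape of $h$. The proof of Proposition \ref{main} needs no multiplier, determinant or explicit root. It also shows that, when $v_1^*$ and $v_1^{**}$ both exist, they correspond to the same pyramidal firing rate and lie at distance $\frac4r\operatorname{arcosh}\sqrt{\mu_c/\mu}$.

For the reference parameters the threshold is strictly convex in $v_1$, so the maximum never appears and the shape of the threshold is decided by comparing $\mu$ with $J_1$ and $J_2$. For general parameters, a solution of $u=u_+$ need not be a maximum when $v_1^*$ is absent. We have not determined whether this can happen while the saddle-node lies on an invariant circle.

\end{document}
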